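# PairNet Without Smoothness: Tight Bounds on Individual Treatment Effect Risk from Observed Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Individual treatment effect (ITE) estimation asks how an outcome would change under another treatment, although each individual is seen under only one. PairNet (Nagalapatti et al., 2024) fits the outcome differences of oppositely treated neighbours. Its main theorem bounds the ITE risk by this Pair loss plus a distributional distance and a Lipschitz term. We show that under strict overlap the Pair loss alone suffices. If propensities lie in $[c,1-c]$, every measurable model has ITE risk at most $O(c^{-3/2}+S/c)$ times its Pair loss, for every covariate distribution. Here $S$ depends only on the pairing kernel and is bounded uniformly in the softmax temperature. This factor is optimal up to an absolute constant, and in fixed dimension the best factor is asymptotic to $\frac12c^{-3/2}$ as $c\to0$. When partners come from a finite sample, the optimal temperature-free factor has order $c^{-2}/\log(1/c)$ instead. We also prove a fast-rate oracle inequality for the trained model.

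## 1. Introduction

A clinic choosing a therapy, or a shop choosing a discount, needs to compare two outcomes of the same person. Observational records contain only one of them. Nagalapatti et al. (2024) respond by giving each observation a partner with the opposite treatment, drawn by a softmax over distances. The model is then trained to reproduce the difference between the two observed outcomes. Their Theorem 5.9 states that

$$
\epsilon_{\rm ITE}\le \epsilon_{\rm pair}+\sum_t u_t\Big[B\cdot{\rm IPM}_G(p_t,q_t)+2K_{1-t}\,\delta\sqrt{\epsilon_F^t}\Big]. \tag{1}
$$

For arm $t$, the symbols $u_t$, $p_t$, $q_t$ and $\epsilon_F^t$ denote its probability, covariate law, partner law and factual error. The error residuals must be $K_t$-Lipschitz, their squares divided by $B$ must lie in the test class $G$, and $\delta$ controls the distance within pairs.

The extra terms in (1) can be large when the Pair loss is small. At a fixed temperature, more data does not shrink $\delta$ or the IPM either, since the softmax keeps a positive width. We ask whether these terms are needed. Our contributions are as follows.

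1. We bound the ITE risk by a multiple of the Pair loss, with no condition on smoothness, factual error or pair distances (Theorem 5.4). Without strict overlap, one remainder survives, and it involves only pairs that touch the region of poor overlap.
2. We prove matching lower bounds, including the exact leading constant as overlap weakens (Theorems 6.1 and 6.2).
3. We extend the bound to samplers that favour closer partners. This gives the optimal overlap dependence in finite samples, and an oracle inequality valid at every temperature (Theorems 5.6–5.8 and 6.3).

## 2. Problem Statement

We observe independent copies $(X_i,T_i,Y_i)$, $i\le n$, of covariates $X\in\mathcal X$, a treatment $T\in\{0,1\}$ and a real outcome $Y$. The law $p$ of $X$ is arbitrary. Let $\pi_t(x)=P(T=t\mid X=x)$ and $\mu_t^*(x)=\mathbb E[Y(t)\mid X=x]$. A model $\hat\mu$ has residuals $r_t=\hat\mu_t-\mu_t^*$ and effect error $\Delta=r_1-r_0$. Its **ITE risk** and **factual error** are

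$$
\epsilon_{\rm ITE}=\int\Delta^2\,dp,\qquad \epsilon_F=\sum_t\int\pi_t r_t^2\,dp .
$$

All functions are measurable.

**Assumptions.** We keep the three identification conditions behind (1): (A1) $0<\pi_1<1$; (A2) $Y=Y(T)$; (A3) treatment is unconfounded given $X$. We say that *$c$-overlap* holds, for $c\in(0,1/2]$, if $c\le\pi_1\le1-c$ everywhere.

**Challenges.** The ITE risk compares $r_1$ and $r_0$ at one point, while a pair compares them at two. Earlier analyses bridge the two points by continuity. For arbitrary residuals, the link has to come from the sampler.

## 3. Related Work

We group earlier guarantees by whether they use matched pairs.

### 3.1 Bounds with matched pairs

**Additive bounds.** The closest result is (1). Gao, Hastie and Tibshirani (2021) relate a matched validation loss to the ITE error through the baseline mismatch within pairs. Lacombe and Sebag (2025) bound the in-sample ITE error by a weighted factual loss plus a Lipschitz matching term. The goodness-of-fit test of Liu, Cui and Yang (2026) assumes that the mismatch vanishes quickly. To our knowledge, no earlier result removes the mismatch term for arbitrary residuals.

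**Minimax rates.** Gao and Han (2020) obtain near-optimal rates over Hölder classes by keeping only close pairs. Kennedy et al. (2024), Hou and Li (2026), and Liu and Neykov (2026) treat further smoothness and design conditions with other estimators. We study a different question: what a given loss guarantees for every model.

### 3.2 Bounds without matched pairs

**Factual losses.** Shalit et al. (2017) and Johansson et al. (2022) add an IPM to a plain or weighted factual loss. Csillag et al. (2024) use a $\chi^2$ term.

**Averaging operators.** Our tools come from distribution-free regression and covering theory. The constant $S$ below appears in the covering lemma of Devroye and Krzyżak (1989). Aldaz (2018, 2019) identifies its analogue for balls with a Besicovitch constant. Our Fourier estimate of $S$ follows the idea of bounding maximum diversity by a Hilbert space norm (Meckes, 2015; Leinster and Meckes, 2016). We also use the cone argument of Stone (1977).

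## 4. The Pair Loss

A *sampler* gives an anchor $(x,t)$ a partner $(z,1-t)$ with $z\sim q_t(\cdot|x)$. Put

$$
\ell_t(x)=\int\big(r_t(x)-r_{1-t}(z)\big)^2q_t(dz|x),\qquad \ell=\pi_0\ell_0+\pi_1\ell_1,\qquad \epsilon_{\rm pair}=\int\ell\,dp .
$$

This is the Pair loss in (1). Outcome noise adds a constant that does not depend on the model. For a kernel $k:\mathcal X^2\to(0,1]$, the **softmax sampler** is

$$
q_t(dz|x)=\frac{k(x,z)\pi_{1-t}(z)\,p(dz)}{N_t(x)},\qquad N_t(x)=\int k(x,z)\pi_{1-t}(z)\,p(dz). \tag{2}
$$

PairNet takes an embedding $\psi:\mathcal X\to\mathbb R^m$, a temperature parameter $\lambda>0$, and

$$
k(x,z)=\exp\big(-\lambda\|\psi(x)-\psi(z)\|\big). \tag{3}
$$

We treat $\psi$ as fixed. It need not be injective or retain the confounders.

**An illustration of the obstruction.** Suppose two points have residuals $(r_0,r_1)=(0,1)$ and $(1,0)$, and are always paired with each other. Then $\epsilon_{\rm pair}=0$ and $\epsilon_{\rm ITE}=1$, however close the points are. So no multiplicative bound holds for all samplers. We call such points *mirrors*. Our proofs use the fact that two anchors with a common mirror incur a large loss when paired with each other. A softmax cannot send much mass to one mirror without also forming these costly pairs.

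## 5. ITE Risk Bounds for Binary Treatment

**Definition 5.1.** The *hub constant* of $k$ is

$$
S(k)=\sup_{\nu,\,z}\int\frac{k(x,z)}{\int k(x,x')\,\nu(dx')}\,\nu(dx),
$$

where $\nu$ ranges over nonzero finite measures. It measures how heavily one point can be oversampled. Taking $\nu$ to be a point mass at $z$ shows that $S(k)\ge1$.

**Lemma 5.2.** *The kernel (3) has $S(k)\le12\,(4/3)^{m/2}$ for all $\psi$ and $\lambda$.*

The proof is in Appendix A.1.

**Definition 5.3.** Let $O_c=\{x:c\le\pi_1(x)\le1-c\}$. The *poor-overlap remainder* is

$$
\omega_c=\sum_t\iint_{(x,z)\notin O_c\times O_c}\big(r_{1-t}(x)-r_{1-t}(z)\big)^2\,q_t(dz|x)\,p(dx).
$$

It is zero under $c$-overlap.

**Theorem 5.4.** *Assume A1–A3 and use the sampler (2) with $S=S(k)<\infty$. For all residuals, all $c\in(0,1/2]$ and all $\xi\in(0,1)$,*

$$
\epsilon_{\rm ITE}\le\left[\frac{(1+\sqrt2\,c^{1/4})^2}{2(1-\xi)^2c^{3/2}}+\frac{66\,S}{\xi^4c}\right]\epsilon_{\rm pair}+4\omega_c .
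$$

*In particular, under $c$-overlap, the choice $\xi=3/4$ gives*

$$
\epsilon_{\rm ITE}\le\big(39\,c^{-3/2}+209\,S/c\big)\,\epsilon_{\rm pair}. \tag{4}
$$

The proof is in Appendix A.2.

The consistency argument of Nagalapatti et al. uses strict overlap and lets $q_t(\cdot|x)$ collapse onto $x$. The next statement needs neither.

**Corollary 5.5 (Consistency of the Pair loss).** *Fix a distribution satisfying A1–A3 and a sampler (2) with $S(k)<\infty$. Along any sequence of models with uniformly bounded residuals, $\epsilon_{\rm pair}\to0$ implies $\epsilon_{\rm ITE}\to0$. The same holds for uniformly Lipschitz residuals if $\sup_{x,t}\int\|x-z\|^2q_t(dz|x)<\infty$.*

Indeed, $O_c\uparrow\mathcal X$ as $c\downarrow0$. By dominated convergence, $\omega_c\to0$ uniformly along the sequence, and Theorem 5.4 applies.

**Other samplers.** Call a sampler *monotone* if

$$
q_t(dz|x)=g_t\big(x,\|\psi(x)-\psi(z)\|\big)\,\pi_{1-t}(z)\,p(dz)
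$$

with $g_t(x,\cdot)\ge0$ nonincreasing. Total mass below one is allowed. Examples include the partner laws induced by softmax, nearest-neighbour and caliper matching in a random sample. Let $\beta_m$ be the Besicovitch constant recalled in Appendix A.3. Below, $C_m$ denotes constants depending only on $m$.

**Theorem 5.6.** *For a monotone sampler, suppose that the measure $\min\{\pi_0(x)q_0(\cdot|x),\,\pi_1(x)q_1(\cdot|x)\}$ has mass at least $h>0$ for every $x$. Then all residuals satisfy*

$$
\epsilon_{\rm ITE}\le1536\,\beta_m\,\epsilon_{\rm pair}/h .
$$

The proof is in Appendix A.3.

**Finite samples.** Use the kernel (3), and write $k_{ij}=k(X_i,X_j)$ and $\rho_i=r_{T_i}(X_i)$. Anchor $i$ selects partner $j$ with probability

$$
W_{ij}=\frac{k_{ij}\mathbf 1\{T_j\ne T_i\}}{\sum_{l:T_l\ne T_i}k_{il}},
$$

with $0/0=0$. The training objective, averaged over partner draws, and its noiseless version are

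$$
\hat L(\hat\mu)=\frac1n\sum_{i,j}W_{ij}\big(Y_i-Y_j-\hat\mu_{T_i}(X_i)+\hat\mu_{T_j}(X_j)\big)^2,\qquad
\epsilon_n(\hat\mu)=\frac1n\sum_{i,j}W_{ij}(\rho_i-\rho_j)^2 .
$$

**Theorem 5.7.** *Under $c$-overlap, for every fixed model, every $\lambda$ and every $n\ge\max\{2,\log(1/c)\}$,*

$$
\epsilon_{\rm ITE}\le\frac{C_m}{c^2\log(1/c)}\,\mathbb E\,\epsilon_n .
$$

The proof is in Appendix A.4.

**Theorem 5.8.** *Assume A2, A3, $c$-overlap and $n\ge2$. Let $Y-\mu_T^*(X)$ be $\sigma^2$-sub-Gaussian given $(X,T)$. Let $\mathcal F$ be a finite class of models with $|r_t|\le B$. For $\eta\in(0,1)$, put*

$$
\alpha_n=\frac{\log(3n/\eta)\log(3|\mathcal F|/\eta)}{n}.
$$

*For each $\lambda$, with probability at least $1-\eta$, every $f\in\mathcal F$ and every minimizer $\hat f$ of $\hat L$ over $\mathcal F$ satisfy*

$$
\epsilon_{\rm ITE}(f)\le\frac{C_m}{c^2}\big[\epsilon_n(f)+B^2\alpha_n\big], \tag{5}
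$$

$$
\epsilon_{\rm ITE}(\hat f)\le\frac{C_m}{c^2}\Big[\min_{f\in\mathcal F}\epsilon_n(f)+\big(B^2+\sigma^2/c\big)\alpha_n\Big]. \tag{6}
$$

The proof is in Appendix A.5.

If some model in $\mathcal F$ is uniformly within $\varepsilon$ of $\mu^*$, the minimum in (6) is at most $4\varepsilon^2$. Training on suitably growing nets is therefore consistent along any sequence of temperatures.

### 5.1 Comparison with bounds of existing methods

Assume $c$-overlap and use the sampler (2).

**Remark (The additive bound).** Take $r_t=M+\varepsilon v_t$, with $v_t$ bounded, Lipschitz and nonconstant. The common shift $M$ affects neither the ITE risk nor the Pair loss. For large $M$, the last term of (1) is of order $\varepsilon M$. The right side of (4) is $O(\varepsilon^2)$ for all $M$.

**Remark (The factual bound).** Cauchy–Schwarz gives the familiar inequality $\epsilon_{\rm ITE}\le\epsilon_F/(c(1-c))$. Using $\pi_t\le\pi_{1-t}/c$ and Definition 5.1 with $\nu=\pi_{1-t}p$, we get $\epsilon_{\rm pair}\le2(1+S/c)\epsilon_F$. Hence (4) recovers the factual bound up to a factor that does not depend on the model. The preceding example shows that there is no converse.

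**Remark (Misspecified classes).** A model with $K$-Lipschitz residuals has $\epsilon_{\rm pair}\le2\epsilon_{\rm ITE}+2K^2\delta_2$, where $\delta_2$ is the mean squared distance within pairs. By (4), a minimizer of the Pair loss over any class competes with every such member of that class. Only the comparator has to be smooth.

## 6. Worst-Case Evaluation

We test the bounds through three questions. Let $\Lambda(k,c)$ be the supremum of $\epsilon_{\rm ITE}/\epsilon_{\rm pair}$ for the sampler (2), over distributions with $c$-overlap and bounded residuals with $\epsilon_{\rm ITE}>0$. Let $k_m(x,z)=e^{-\|x-z\|}$ on $\mathbb R^m$. The proofs are in Appendix A.6.

**RQ1: Is the exponent $3/2$ necessary?** It is, and so is the coefficient $1/2$.

**Theorem 6.1.** *For every $m\ge1$, we have $\Lambda(k_m,c)\ge\frac12c^{-3/2}$ and $\lim_{c\to0}c^{3/2}\Lambda(k_m,c)=\frac12$.*

**RQ2: Is the hub term necessary?** The factor in (4) is optimal jointly in $S$ and $c$, up to an absolute constant. Exponential growth in the embedding dimension is also unavoidable.

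**Theorem 6.2.** *(a) Let $S\ge2$. The supremum of $\Lambda(e^{-d},c)$ over finite metric spaces $(\mathcal X,d)$ with $S(e^{-d})\le S$ is at least $\max\{\frac12c^{-3/2},\,S/(8c)\}$.*

*(b) For $m\ge3$, we have $\Lambda(k_m,c)\ge(4/3)^{m/4}/(6m^{1/4}\sqrt c)$.*

**RQ3: Do finite samples need a larger factor?** They do if the bound must hold at every temperature. The dependence on $c$ in Theorem 5.7 is of optimal order.

**Theorem 6.3.** *For each $c$ and all large $n$, there are a distribution on $\mathbb R$ with $c$-overlap, a model with $\epsilon_{\rm ITE}>0$, and a value of $\lambda$ such that*

$$
\mathbb E\,\epsilon_n\le\big[c^2(1+4\log(1/c))+o(1)\big]\,\epsilon_{\rm ITE}\qquad(n\to\infty).
$$

## 7. Conclusion

Under strict overlap, a small Pair loss certifies a small ITE risk for any model. The reason lies in how partners are sampled, and the partners need not be close. We determined the worst-case cost of this guarantee in the population, and its dependence on overlap in finite samples. The same mechanism gives a fast-rate bound for the trained model.

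# Appendix

## A. Theoretical Analysis

**Remark.** In Theorems 5.4 and 5.6 we may assume that the residuals are bounded. Clipping both to $[-R,R]$ increases neither $\epsilon_{\rm pair}$ nor $\omega_c$, and the clipped ITE risk increases to $\epsilon_{\rm ITE}$ as $R\to\infty$.

### A.1 Proof of Lemma 5.2

Push $\nu$ forward by $\lambda(\psi(\cdot)-\psi(z))$. This reduces the claim to $k=k_m$ and $z=0$. Put $N(x)=\int k(x,x')\nu(dx')$ and $f(x)=e^{-\|x\|/2}$. We must bound $\int f^2/N\,d\nu$.

Let $\gamma_a(w)\propto a(a^2+\|w\|^2)^{-(m+1)/2}$ be the Cauchy density with characteristic function $e^{-a\|x\|}$. Set $J=\int\gamma_{1/2}^2/\gamma_1$. For bounded $g\ge0$, Cauchy–Schwarz gives

$$
\Big(\int fg\,d\nu\Big)^2\le J\int\gamma_1\,|\widehat{g\nu}|^2=J\iint k(x,x')g(x)g(x')\,d\nu\,d\nu\le J\int g^2N\,d\nu .
$$

Take $g=(f/N)\mathbf 1\{N>\varepsilon\}$ and let $\varepsilon\downarrow0$. This yields $S(k)\le J$.

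If $w\sim\gamma_{1/2}$, then $1/(1+4\|w\|^2)$ is distributed as $V^2$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{m+1}$. Hence

$$
J=\tfrac12\,\mathbb E(1+3V^2)^{(m+1)/2}.
$$

For $m\le2$ this is at most $4$. For $m\ge3$, note that $V$ has density $\kappa_m(1-v^2)^{m/2-1}$ with $\kappa_m\le\sqrt{m/(2\pi)}$. On $[0,1]$,

$$
(1+3v^2)(1-v^2)=\tfrac43\big[1-\tfrac94(v^2-\tfrac13)^2\big]\le\tfrac43\,e^{-\frac34(v-1/\sqrt3)^2}.
$$

Bounding the remaining factor $(1+3v^2)^{3/2}$ by $8$, we get

$$
J\le8\kappa_m\,(4/3)^{m/2-1}\sqrt{\frac{8\pi}{3(m-2)}}\le12\,(4/3)^{m/2}.\qquad\square
$$

### A.2 Proof of Theorem 5.4

Write $O=O_c$ and $\omega_c=\int\omega(x)\,p(dx)$, where $\omega(x)$ is the sum of the inner integrals in Definition 5.3. Set

$$
\kappa=\frac{(1+\sqrt2\,c^{1/4})^2}{2c^{3/2}},\qquad a=\frac{\kappa}{(1-\xi)^2}+\frac2c,\qquad b=\frac{16S}{\xi^4c},\qquad u=\max\{a,2b\}.
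$$

For $x\in O$, define the mirror set

$$
M(x)=\big\{z\in O:\ |r_1(x)-r_0(z)|+|r_0(x)-r_1(z)|<(1-\xi)|\Delta(x)|\big\}.
$$

**Step 1: Partners that are not mirrors.** Fix $x\in O$. Let $f_t(z)=|r_t(x)-r_{1-t}(z)|\mathbf 1_O(z)$, and let $\|\cdot\|_t$ be the norm of $L^2(q_t(\cdot|x))$. Then $\|f_t\|_t^2\le\ell_t(x)\le\ell(x)/c$.

For $z,z'\in O$ we have $\pi_1(z)\pi_0(z')\le(\frac{1-c}{c})^2\pi_0(z)\pi_1(z')$. Writing products of squared norms as double integrals gives

$$
\|f_1\|_0\,\|f_0\|_1\le\frac{1-c}{c}\,\|f_1\|_1\,\|f_0\|_0\le\frac{\ell(x)}{2c^{3/2}} .
$$

The last step uses $\ell\ge2\sqrt{c(1-c)\ell_0\ell_1}$. So some $t$ satisfies $\|f_{1-t}\|_t^2\le\ell(x)/(2c^{3/2})$. For this $t$, the triangle inequality gives $\|f_0+f_1\|_t^2\le\kappa\,\ell(x)$. Therefore

$$
\Delta(x)^2\,q_t(O\setminus M(x)\,|\,x)\le\frac{\kappa\,\ell(x)}{(1-\xi)^2}.
$$

For every $x$, $z$ and $t$ we also have

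$$
\Delta(x)^2\le2\big(r_t(x)-r_{1-t}(z)\big)^2+2\big(r_{1-t}(z)-r_{1-t}(x)\big)^2. \tag{7}
$$

Integrating over $z\notin O$ gives $\Delta(x)^2q_t(\mathcal X\setminus O\,|\,x)\le2\ell(x)/c+2\omega(x)$. Adding the contributions of $O\setminus M(x)$, $\mathcal X\setminus O$ and $M(x)$,

$$
\Delta(x)^2\le a\,\ell(x)+2\omega(x)+\Delta(x)^2\sum_tq_t(M(x)|x),\qquad x\in O. \tag{8}
$$

For $x\notin O$, choose $t$ with $\pi_t(x)\ge1/2$ and integrate (7) over all $z$. This gives $\Delta(x)^2\le4\ell(x)+2\omega(x)$, and $4\le a$.

**Step 2: The load on one mirror.** Let $L=\{x\in O:u\,\ell(x)<\Delta(x)^2\}$. Fix $z$ and put $A_z=\{x\in L:z\in M(x)\}$. With $\bar r=(r_0+r_1)/2$, every $x\in A_z$ satisfies

$$
|\Delta(x)+\Delta(z)|<(1-\xi)|\Delta(x)|,\qquad|\bar r(x)-\bar r(z)|<(1-\xi)|\Delta(x)|/2 .
$$

By the first inequality, $\Delta(x)$ and $\Delta(z)$ have opposite signs and $|\Delta(x)|\le|\Delta(z)|/\xi$. By the second, $r_0(x)$ and $r_1(x)$ lie on opposite sides of $\bar r(z)$, each at distance at least $\xi|\Delta(x)|/2$. Since $\Delta$ has one sign on $A_z$, it follows that

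$$
|r_t(x)-r_{1-t}(x')|\ge\xi|\Delta(x)|/2\qquad\text{for all }x,x'\in A_z\text{ and both }t .
$$

Split $A_z$ according to whether $\pi_1\ge1/2$, and let $A$ be either part, with $p(A)>0$. For $x,x'\in A$ and both $t$, we have $\pi_t(x)\pi_{1-t}(x')\ge c/2$. Hence, for $x\in A$,

$$
\frac{\Delta(x)^2}{u}>\ell(x)\ge\frac{c\,\xi^2\Delta(x)^2}{8}\,\sum_t\frac1{N_t(x)}\int_Ak(x,x')\,p(dx').
$$

Solve for $\sum_t1/N_t(x)$ and apply Definition 5.1 to the restriction of $p$ to $A$. Summing over the two parts,

$$
\int_{A_z}k(x,z)\sum_t\frac1{N_t(x)}\,p(dx)\le\frac{16S}{u\,c\,\xi^2}.
$$

Now use Tonelli's theorem, $\pi_{1-t}(z)\le1$ and $|\Delta(x)|\le|\Delta(z)|/\xi$ to get

$$
\int_L\Delta(x)^2\sum_tq_t(M(x)|x)\,p(dx)\le\frac bu\,\epsilon_{\rm ITE}. \tag{9}
$$

**Step 3: Combining the bounds.** Outside $L$ we have $\Delta^2\le u\ell+2\omega$. On $L$ we use (8) and (9). Thus

$$
\epsilon_{\rm ITE}\le u\,\epsilon_{\rm pair}+2\omega_c+\frac bu\,\epsilon_{\rm ITE}.
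$$

Since $b/u\le1/2$, we have $u/(1-b/u)\le u+2b\le a+4b$. So $\epsilon_{\rm ITE}\le(a+4b)\epsilon_{\rm pair}+4\omega_c$. Finally, $2/c+4b\le66S/(\xi^4c)$ because $S\ge1$. $\square$

### A.3 Proof of Theorem 5.6

We use Besicovitch's theorem (Mattila, 1995, Theorem 2.7). If each point of a bounded set in $\mathbb R^m$ is the centre of a given closed ball, then countably many of these balls cover the set, with no point of $\mathbb R^m$ in more than $\beta_m$ of them. We identify balls with their preimages under $\psi$.

Let $\theta=1/(768\beta_m)$ and $L=\{\ell<\theta h\Delta^2\}$. First consider $L'=L\cap\{\Delta>0,\ \pi_0\ge1/2\}$. For real $a<b$, define

$$
A_{ab}=\{x\in L':\ r_0(x)\le a,\ \ b\le r_1(x),\ \ b-a\ge\Delta(x)/2\},
$$

$$
M_{ab}=\{z:\ r_1(z)\le(2a+b)/3,\ \ r_0(z)\ge(a+2b)/3\}.
$$

Fix $x\in A_{ab}$. If $z\notin M_{ab}$, then $|r_t(x)-r_{1-t}(z)|\ge\Delta(x)/6$ for some $t$. So the minimum measure in the theorem gives the complement of $M_{ab}$ mass at most $36\theta h\le h/2$. It follows that $\pi_1(x)q_1(M_{ab}|x)\ge h/2$.

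If $z\in A_{ab}$, then $r_1(x)-r_0(z)\ge\Delta(x)/2$. So $\pi_1(x)q_1(A_{ab}|x)<4\theta h$, and hence

$$
q_1(A_{ab}|x)<8\theta\,q_1(M_{ab}|x). \tag{10}
$$

Therefore some closed ball $\mathcal B_x$ of positive radius, centred at $\psi(x)$, satisfies

$$
\int_{A_{ab}\cap\mathcal B_x}\pi_0\,dp<8\theta\int_{M_{ab}\cap\mathcal B_x}\pi_0\,dp .
$$

Otherwise the reverse inequality would pass, by monotone limits, to every superlevel set of $g_1(x,\cdot)$. Integrating over the levels would then contradict (10).

Since $\pi_0\ge1/2$ on $A_{ab}$, we obtain $p(A_{ab}\cap\mathcal B_x)\le16\theta\,p(M_{ab}\cap\mathcal B_x)$. Apply Besicovitch's theorem to $\psi(A_{ab})\cap\{\|\cdot\|\le R\}$ and let $R\to\infty$. This gives

$$
p(A_{ab})\le16\theta\beta_m\,p(M_{ab}).
$$

Now integrate over $a<b$. For $x\in L'$, the pairs $(a,b)$ with $x\in A_{ab}$ form a triangle of area $\Delta(x)^2/8$. The map $(a,b)\mapsto(\frac{2a+b}3,\frac{a+2b}3)$ has determinant $1/3$. So the pairs with $z\in M_{ab}$ have area $\frac32\Delta_-(z)^2$, where $\Delta_\pm=\max\{\pm\Delta,0\}$. Thus

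$$
\int_{L'}\Delta^2\,dp\le192\,\theta\beta_m\int\Delta_-^2\,dp .
$$

Exchanging the arms and negating the residuals handles the other three combinations of the sign of $\Delta$ and the more likely arm. Of the four bounds, two involve $\Delta_-$ and two involve $\Delta_+$. Summing them gives

$$
\int_L\Delta^2\,dp\le384\,\theta\beta_m\,\epsilon_{\rm ITE}=\epsilon_{\rm ITE}/2 .
$$

The complement of $L$ contributes at most $\epsilon_{\rm pair}/(\theta h)$, which proves the claim. $\square$

### A.4 Proof of Theorem 5.7

Fix $x$, abbreviate $k=k(x,z)$, and put $\phi_t(s)=\int(1-e^{-sk})\pi_t(z)\,p(dz)$. By exchangeability, $\mathbb E\epsilon_n$ is the Pair loss of the sampler

$$
q_t(dz|x)=(n-1)\,\mathbb E\Big[\frac{k}{k+\Sigma}\Big]\pi_{1-t}(z)\,p(dz),\qquad\Sigma=\sum_{l=3}^nk(x,X_l)\mathbf 1\{T_l=1-t\}.
$$

This sampler is monotone, and

$$
\mathbb E\Big[\frac k{k+\Sigma}\Big]=\int_0^\infty ke^{-sk}\big(1-\phi_{1-t}(s)\big)^{n-2}ds .
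$$

Thus $\pi_t(x)q_t(\cdot|x)$ is the $z$-marginal of the measure with density

$$
D_t(z,s)=\pi_t(x)\,\pi_{1-t}(z)\big(1-\phi_{1-t}(s)\big)^{n-2}
$$

with respect to $(n-1)ke^{-sk}\,p(dz)\,ds$.

By symmetry, assume $\pi_0(x)\ge1/2$. Let $H=\frac14\log(1/c)$, so that $H/n\le1/4$. The sum $\phi_0+\phi_1$ increases continuously from $0$ to $1$. Let $s_*$ be the first time at which $\phi_0+\phi_1=H/n$ or $\phi_0=1/n$. For $s\le s_*$,

$$
(1-\phi_0)^{n-2}\ge1/3,\qquad(1-\phi_1)^{n-2}\ge e^{-2H}=\sqrt c .
$$

Hence $D_1\ge c\,\pi_0(z)/3$ and $D_0\ge c^{3/2}/2$. Both are at least $\frac13\max\{c^2,\,c^{3/2}\pi_0(z)\}$. Integrating over $z$ and $s\le s_*$, the mass required in Theorem 5.6 is at least

$$
\frac{n-1}3\max\big\{c^2(\phi_0+\phi_1)(s_*),\ c^{3/2}\phi_0(s_*)\big\}\ge\frac16\min\{c^2H,\ c^{3/2}\}=\frac{c^2\log(1/c)}{24}.
$$

Theorem 5.6 completes the proof. $\square$

### A.5 Proof of Theorem 5.8

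**Step 1: A lower bound on the empirical loss.** Define $s(x)>0$ by $\int e^{-s(x)k(x,z)}p(dz)=1-1/n$. Put $w(x,z)=n(1-e^{-s(x)k(x,z)})$, so that $\int w(x,z)\,p(dz)=1$. For a fixed model and $i\ne j$, let

$$
V_{ij}=\int_0^{s(X_i)}k_{ij}\exp\Big(-s\sum_{l\ne i}k_{il}\Big)ds,\qquad U_{ij}=V_{ij}\mathbf 1\{T_i\ne T_j\}(\rho_i-\rho_j)^2 .
$$

Write $U_i=\sum_{j\ne i}U_{ij}$ and $U=\sum_iU_i$. Since $V_{ij}\le P_{ij}:=k_{ij}/\sum_{l\ne i}k_{il}$, we have $U\le n\epsilon_n$.

Given observations $i$ and $j$, the mean of $V_{ij}$ is at least $(1-1/n)^{n-2}w(X_i,X_j)/n$. Also $(1-1/n)^{n-1}\ge1/3$. So $\mathbb EU/n$ is at least the Pair loss of the monotone sampler $\frac13w(x,z)\pi_{1-t}(z)p(dz)$. Theorem 5.6 applies with $h=c^2/3$ and gives

$$
\epsilon_{\rm ITE}\le C_mc^{-2}\,\mathbb EU/n. \tag{11}
$$

**Step 2: Cones.** A $1/2$-net partitions the unit sphere into at most $\Gamma=5^m$ sets of diameter at most $1$. These sets generate a partition of $\mathbb R^m$ into cones, with the origin assigned to any one of them. If $v,v'$ lie in one cone and $\|v'\|\le\|v\|$, then $\|v-v'\|\le\|v\|$.

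Centre the cones at $\psi(X_j)$. In each cone, list the other observations $i_1,i_2,\dots$ by increasing distance, breaking ties by index. Then

$$
k_{i_ai_b}\ge k_{i_aj}\qquad(b<a). \tag{12}
$$

Hence $P_{i_aj}\le1/a$. For every sample, $\sum_{i\ne j}P_{ij}\le D:=\Gamma(1+\log n)$.

**Step 3: Concentration.** Redraw observation $j$ independently, and mark the new quantities by primes. Let $d_j=(U-U')_+$. For distinct $i,l\ne j$, we have $V'_{il}\ge e^{-s(X_i)k'_{ij}}V_{il}$. Therefore

$$
d_j\le U_j+\sum_{i\ne j}U_{ij}+\sum_{i\ne j}U_i\,w(X_i,X_j')/n .
$$

Averaging over the new draw and summing over $j$ gives $\sum_j\mathbb E'd_j\le3U$.

For a uniform bound on $d_j$, put $\Sigma_i=\sum_{l\ne i,j}k_{il}$. Then

$$
\sum_{l\ne i,j}(V_{il}-V'_{il})_+\le\int_0^\infty\Sigma_ie^{-s\Sigma_i}(1-e^{-sk'_{ij}})\,ds\le P'_{ij}.
$$

Together with Step 2, this gives $d_j\le4B^2(1+2D)\le b:=12B^2D$.

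We now use the symmetrized modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.15). For a bounded function $U$ of independent variables, with $d_j$ defined as above and $\theta$ real, it states that

$$
{\rm Ent}(e^{-\theta U})\le\sum_j\mathbb E\big[e^{-\theta U}\,\theta d_j\,(e^{\theta d_j}-1)\big],
$$

where ${\rm Ent}(Z)=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. For $0<\theta\le1/b$, the right side is at most

$$
6b\theta^2\,\mathbb E[Ue^{-\theta U}]\le6b\theta^2\,\mathbb EU\;\mathbb Ee^{-\theta U},
$$

since $U$ and $e^{-\theta U}$ are negatively correlated. So $G(\theta)=\log\mathbb Ee^{-\theta U}$ satisfies $(G/\theta)'\le6b\,\mathbb EU$. Integrating gives $G(\theta)\le(-\theta+6b\theta^2)\mathbb EU$. At $\theta=1/(12b)$, Markov's inequality yields

$$
P\big(U\le\tfrac12\mathbb EU-12b\,y\big)\le e^{-y}.
$$

Take $y=\log(3|\mathcal F|/\eta)$ and a union bound over $\mathcal F$. With (11) and $U\le n\epsilon_n$, this proves (5) outside an event of probability at most $\eta/3$.

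**Step 4: Reuse of partners.** Condition on all covariates and on $T_j$, and scan the list of one cone from Step 2. For $v\le n$, let $G_v$ count the units of treatment $1-T_j$ that are preceded by exactly $v-1$ units of treatment $T_j$. By (12), each such unit $i$ has $W_{ij}\le1/v$.

Each scanned unit has treatment $T_j$ with probability at least $c$, independently. Given the scan before the $v$-th run, we therefore have $P(G_v\ge g)\le e^{-cg}$. The conditional mean of $e^{cG_v/(2v)}$ is then at most $(1-\frac1{2v})^{-1}\le1+\frac1v$. Multiplying these bounds,

$$
\mathbb E\exp\Big(\frac c2\sum_{v\le n}\frac{G_v}{v}\Big)\le n+1 .
$$

Apply Markov's inequality and a union bound over $j$ and the cones. With probability at least $1-\eta/3$,

$$
\max_j\sum_i(W_{ij}+W_{ji})\le D_*:=1+\frac{2\Gamma}{c}\log\frac{3\Gamma n(n+1)}{\eta}. \tag{13}
$$

**Step 5: Noise.** Let $\varepsilon_j=Y_j-\mu^*_{T_j}(X_j)$. Up to a term that does not depend on the model,

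$$
n\hat L=n\epsilon_n-2\sum_jv_j\varepsilon_j,\qquad v_j=\sum_i(W_{ij}+W_{ji})(\rho_j-\rho_i).
$$

On the event (13), Cauchy–Schwarz gives $\|v\|^2\le2D_*n\epsilon_n$. Condition on the covariates and treatments, and put $y'=\log(6|\mathcal F|/\eta)$. With probability at least $1-\eta/3$, all models in $\mathcal F$ satisfy

$$
2\Big|\sum_jv_j\varepsilon_j\Big|\le4\sigma\sqrt{D_*n\epsilon_ny'}\le\tfrac12n\epsilon_n+8\sigma^2D_*y' .
$$

So $\hat L(\hat f)\le\hat L(f)$ implies $\epsilon_n(\hat f)\le3\epsilon_n(f)+32\sigma^2D_*y'/n$. Substituting into (5) proves (6). $\square$

### A.6 Proofs of Theorems 6.1–6.3

Rescaling $p$ changes neither (2) nor the ratio $\epsilon_{\rm ITE}/\epsilon_{\rm pair}$. For the first two theorems we may therefore use unnormalized masses.

**Proof of Theorem 6.1.** Place three points on a line and let $R\to\infty$.

| Point | Mass | $\pi_1$ | $(r_0,r_1)$ |
|---|---|---|---|
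| $-R$ | $1$ | $1-c$ | $(0,0)$ |
| $0$ | $\varepsilon=e^{-3R/2}$ | $c$ | $(0,1)$ |
| $R$ | $\sqrt c$ | $c$ | $(1,1)$ |

Here $\epsilon_{\rm ITE}=\varepsilon$. An anchor at $\pm R$ selects a partner elsewhere with probability $O(e^{-2R})=o(\varepsilon)$. An anchor at $0$ selects a partner at $0$ with probability $O(\varepsilon e^R)=o(1)$. Two other kinds of pair have nonzero loss, equal to $1$ in both cases.

- A treated anchor at $0$ selects $-R$ with probability at most $c/(c+\sqrt c\,(1-c))\le\sqrt c$.
- A control anchor at $0$ selects $R$ with probability at most $c^{3/2}/(1-c)$.

Hence $\epsilon_{\rm pair}\le\varepsilon\,(2c^{3/2}+o(1))$, which proves the lower bound. For the limit, apply Theorem 5.4 and Lemma 5.2, let $c\to0$, and then let $\xi\to0$. $\square$

**Proof of Theorem 6.2(a).** On a finite space with $k(x,x)=1$, we have $S(k)\le\max_z\sum_xk(x,z)$. The three-point space above therefore has $S(k)\le2$ for large $R$. This gives the first term.

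For the second term, fix $0<s<S-1$ and take two groups of $2j$ points. Let the distance be $R=\log(2j/s)$ across groups and $2R$ within a group. For large $j$ this is a metric, and $S(k)\le1+s+s^2/(2j)\le S$.

Let $p$ be uniform. In each group, give half the points $\pi_1=c$ and the other half $\pi_1=1-c$. Set $(r_0,r_1)=(0,1)$ on one group and $(1,0)$ on the other. Then $\epsilon_{\rm ITE}=1$. Pairs across groups have loss $0$, and pairs within a group have loss $1$.

For an anchor $(x,t)$, the relative weights of the other group and its own group are $s/2$ and $\pi_{1-t}(x)+o(1)$. So $\epsilon_{\rm pair}\le4c/s+o(1)$ as $j\to\infty$. Letting $s\uparrow S-1$, and using $S-1\ge S/2$, completes the proof. $\square$

**Proof of Theorem 6.2(b).** Spread mass $1$ uniformly on the sphere of radius $R=2(m-2)/3$, with $\pi_1=c$ and $(r_0,r_1)=(0,1)$. Put mass $w$ at the centre, with $\pi_1=1/2$ and $(r_0,r_1)=(1,0)$. Then $\epsilon_{\rm ITE}\ge1$.

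The angle $\varphi$ between two uniform directions has density $\kappa_{m-1}\sin^{m-2}\varphi$ on $[0,\pi]$, with $\kappa_{m-1}$ as in A.1. Put $v=2\sin(\varphi/2)$. The function $\log\sin\varphi=\log v+\frac12\log(1-v^2/4)$ is concave in $v$, with slope $2/3$ at $v=1$. Hence $\sin^{m-2}\varphi\le(3/4)^{m/2-1}e^{R(v-1)}$, and

$$
\frac1s:=\mathbb E\,e^{-R(v-1)}\le\pi\,\kappa_{m-1}\,(3/4)^{m/2-1}\le2\sqrt m\,(3/4)^{m/2}.
$$

An anchor $(x,t)$ on the sphere selects a partner on the sphere with probability at most $2\pi_{1-t}(x)/(ws)$. Pairs joining the sphere to the centre have zero loss. Thus $\epsilon_{\rm pair}\le w+4c/(ws)$. Choosing $w=2\sqrt{c/s}$ gives $\Lambda(k_m,c)\ge\frac14\sqrt{s/c}$, which implies the claim. $\square$

**Proof of Theorem 6.3.** Let $G=4\log(1/c)$ and let $\psi$ be the identity. Use the following distribution.

| Point | Mass | $\pi_1$ | $(r_0,r_1)$ |
|---|---|---|---|
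| $0$ | $n^{-2}$ | $c$ | $(0,1)$ |
| $-4$ | $G/n$ | $1-c$ | $(0,0)$ |
| $-6$ | half the remainder | $1/2$ | $(0,0)$ |
| $5$ | half the remainder | $1/2$ | $(1,1)$ |

Here $\epsilon_{\rm ITE}=n^{-2}$. For fixed $n$, letting $\lambda\to\infty$ makes each anchor select a nearest unit of the other arm.

Both arms occur at $-6$ and at $5$, except with probability exponentially small in $n$. Since $\epsilon_n\le1$, that exception contributes $o(n^{-2})$. Otherwise, only anchors at $0$ can incur loss.

- A treated anchor incurs loss only if a control lies at $0$ or $-4$. This has probability at most $cG+1/n$.
- A control anchor incurs loss only if a treated unit lies at $0$, or none lies at $-4$. This has probability at most $e^{-G/2}+o(1)=c^2+o(1)$.

Therefore $\lim_{\lambda\to\infty}\mathbb E\epsilon_n\le n^{-2}\big(c^2G+c^2+o(1)\big)$. A sufficiently large finite $\lambda$ gives the claim. $\square$

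## B. Limitations

1. The bounds are worst-case and their constants are large. For smooth residuals and very close pairs, (1) can be numerically smaller than (4).
2. For fixed $c$, we place the exponential growth rate of $\Lambda(k_m,c)$ between $(4/3)^{1/4}$ and $(4/3)^{1/2}$ per dimension. We do not determine it.
3. Theorem 5.8 concerns exact minimization, with an embedding chosen independently of the sample and no trimming of distant pairs. We do not claim that it is minimax optimal over smoothness classes.
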